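\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}

\title{The Price of Simple Strategies in the\\ Search and Rescue Game on a Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the search and rescue game on a cycle, in which an adaptive Searcher must find $k$ hidden targets and survives the search of each vertex only with a given \emph{success probability}. When these probabilities are equal, Lidbetter and Xie showed that it is optimal to mix the $k+1$ strategies that go clockwise until a prescribed number of targets has been found and then go anticlockwise. We determine how much the best such mixture can lose when the probabilities are unequal. For one target, the supremum of the ratio of the value of the game to the guarantee of this mixture is exactly $1.04227\ldots$, whereas the previously known bound could be arbitrarily large. For $k$ targets and success probabilities within a factor $e^\eps$ of one another, the supremum is $\Theta(1+k\min\{\eps,1\})$. Thus any fixed spread of the probabilities, however small, permits a loss linear in $k$. The examples with many targets have very small success probabilities, as any example with a large loss must, and the Searcher does well in them by using the strategy of Blackwell and Ferguson for the Big Match.
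\end{abstract}

\section{Introduction}

\citet{L20} proposed the \emph{search and rescue game} as a model of search in which the Searcher is herself at risk. A Hider places $k$ targets at vertices of a graph, and the Searcher examines the vertices one at a time. She survives the examination of vertex $i$ with a known \emph{success probability} $p_i$, independently of the other vertices. She starts at a root and may examine any neighbor of a vertex she has already examined, which is the \emph{expanding search} of \citet{AP12} and \citet{AL13}. The game is zero-sum, and her payoff is the probability that she survives until every target has been found.

\citet{LX22} studied the game on a cycle. Their solution for equal success probabilities and an adaptive Searcher uses only $k+1$ of her pure strategies: she goes clockwise until she has found $j$ targets and then goes anticlockwise, for $j=0,\ldots,k$. We call these the \emph{counting strategies}. For unequal probabilities and one target, they gave a mixture of the two counting strategies that is within a factor $\sqrt{p_{\max}/p_{\min}}$ of optimal. This leaves two questions. Must the guarantee deteriorate as the probabilities spread out? And does a guarantee in terms of the spread alone hold for any number of targets?

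We show that both answers are no. For one target, the best mixture of counting strategies is within a factor $\rho^*=1.04227\ldots$ of optimal on every cycle, and no smaller constant will do. For $k$ targets and $p_{\max}/p_{\min}\le e^\eps$, the worst-case factor has order $1+k\min\{\eps,1\}$, with absolute implied constants. So counting strategies keep a constant worst-case guarantee precisely when $\eps=O(1/k)$. The lower bound for many targets needs small success probabilities, since the factor never exceeds $1/p_{\min}$. It continues to hold if the Searcher may also mix in all non-adaptive strategies.

For background on search games we refer to \citet{AG03}. Counting strategies appear in \citet{L13}, where they are optimal for minimizing the expected search time on a continuous circle. The search and rescue game has been extended to polymatroids by \citet{HL23}, to partial orders and correlated risks by \citet{BF23}, and to games with consolation prizes by \citet{YLB26}. We know of no improvement on the guarantees of \citet{LX22} for counting strategies. A question of the same kind as ours was studied by \citet{L17}, who showed that the random Chinese postman tour has approximation ratio $4/3$ in network search. Our examples with many targets borrow a stopping rule from the Big Match of \citet{BF68}.

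Section~\ref{sec:prelim} defines the game and records two elementary bounds. Section~\ref{sec:one} finds the sharp constant for one target, and also shows that the bound of \citet{LX22} is correct to first order as the spread tends to zero. Section~\ref{sec:many} constructs the examples with many targets and then proves the matching upper bound. Section~\ref{sec:conc} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

The cycle $C_n$ has vertices $0,1,\ldots,n$ in clockwise order. The root is $0$, which we also call $n+1$. Each vertex $i=1,\ldots,n$ has a success probability $p_i\in(0,1)$. We write $p_{\min}$ and $p_{\max}$ for the least and greatest of these, and call $\log(p_{\max}/p_{\min})$ the \emph{spread}. Logarithms are natural. Let $\pi_i=p_1\cdots p_i$ and $\bar\pi_i=p_i\cdots p_n$, with empty products equal to $1$.

Let $1\le k\le n$. A pure Hider strategy is a set $H$ of $k$ vertices, written
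\[
0=v_0<v_1<\cdots<v_k<v_{k+1}=n+1 .
\]
The vertices strictly between $v_j$ and $v_{j+1}$ form \emph{gap} $j$, for $j=0,\ldots,k$.

At every stage the unsearched vertices form an interval, and the Searcher examines one of its two ends. A pure \emph{adaptive} strategy chooses the end as a function of what she has observed so far. A \emph{non-adaptive} strategy fixes the order in advance. For $k=1$ there is no difference. The search stops when the last target is found, and the payoff is the product of the $p_i$ over the vertices searched. Let $V$ be the value of this finite game with an adaptive Searcher.

It is often easier to keep track of the vertices that are not searched. For $u<v$, let
\[
G(u,v)=\prod_{u<i<v}\frac1{p_i}
\]
be the \emph{gain} of the open interval $(u,v)$. The payoff is $\pi_n$ times the gain of the interval left unsearched, and this interval lies within a single gap.

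The counting strategy $\sigma_j$ searches clockwise until it has found $j$ targets, and then anticlockwise from the root. It leaves exactly gap $j$ unsearched, so its payoff is $\pi_nG(v_j,v_{j+1})$. Let $V_0\le V$ be the value of the game in which the Searcher may use only mixtures of $\sigma_0,\ldots,\sigma_k$. The weights of the mixture may depend on all the $p_i$. We study
\[
\rho(k,\eps)=\sup V/V_0,
\]
where the supremum is over all $n\ge k$ and all success probabilities with spread at most $\eps$. In this notation, the known results are as follows.

\begin{theorem}[Lemma 6, Proposition 7 and Theorem 10 of \citet{LX22}]\label{thm:LX}
We have $\rho(k,0)=1$ for every $k$, and $\rho(1,\eps)\le e^{\eps/2}$ for every $\eps\ge0$.
\end{theorem}

We will also need two simple bounds.

\begin{lemma}\label{lem:easy}
On every cycle, $V/V_0\le\min\{k+1,\,1/p_{\min}\}$.
\end{lemma}

\begin{proof}
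Let $s$ be the equiprobable mixture of the counting strategies. For every $H$ we have $V\le\pi_n\max_jG(v_j,v_{j+1})$, and $s$ obtains at least $1/(k+1)$ of the right-hand side against $H$. This gives the first bound.

Now let $T=\pi_n^{-1/(k+1)}$. For $j=0,\ldots,k$, let $u_j$ be the least $i$ with $\pi_i\le T^{-j}$, and let $u_{k+1}=n+1$. If $u_j<u_{j+1}$, then $G(u_j,u_{j+1})=\pi_{u_j}/\pi_{u_{j+1}-1}\le T$. Any $H$ containing $u_1,\ldots,u_k$ therefore shows that $V\le\pi_nT$. On the other hand, the gains of the $k+1$ gaps of any $H$ have product at least $p_{\min}^kT^{k+1}$, so their mean is at least $p_{\min}T$. Hence $s$ guarantees $\pi_np_{\min}T$.
\end{proof}

\section{One target}\label{sec:one}

Throughout this section $k=1$. The counting strategies are the clockwise sweep $\sigma^C=\sigma_1$ and the anticlockwise sweep $\sigma^A=\sigma_0$. Their payoffs against vertex $i$ are $\pi_i$ and $\bar\pi_i$.

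\subsection{Approximately optimal strategies on every cycle}

We first identify the constant. For $p,M\in(0,1)$, let
\[
F(p,M)=\frac{1-p^2M}{(1+pM)\left(1-p+\frac p2\log\frac1M\right)} .
\]

\begin{lemma}\label{lem:const}
The equation
\begin{equation}\label{eq:theta}
(2-\theta^2)\log(2-\theta^2)=2(1-\theta)
\end{equation}
has a unique root $\theta=0.5556\ldots$ in $(0,1)$. The maximum of $F$ is attained at $p=\theta$, $M=1/(2-\theta^2)$, and equals
\[
\rho^*=\frac{2(2-\theta^2)}{(1+\theta)(2-\theta)^2}=1.04227\ldots
\]
\end{lemma}

\begin{proof}
The function $\log(2-p^2)-2(1-p)/(2-p^2)$ is negative at $0$ and zero at $1$. Its derivative is $2(1-p)(2-2p-p^2)/(2-p^2)^2$, so it first increases and then decreases. Hence it has exactly one root in $(0,1)$.

Put $\mu=\log(1/M)$ and $D=1-p+p\mu/2$. We check that $\limsup F\le1$ at every boundary point of the unit square. The bound $F\le1/D$ deals with the sides $p=0$ and $M=0$. Since $1-p^2M\le2(1-p)+p\mu=2D$, we have $F\le2/(1+pM)$, which deals with the corner $(1,1)$. At the remaining boundary points $F$ extends continuously, with $F(p,1)=1$ and $F(1,M)=\tanh(\mu/2)/(\mu/2)<1$.

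As $F(1/2,1/2)>1$, the maximum is attained at an interior stationary point. With $K=(1-p^2M)(1+pM)$, the equations $\partial_M\log F=0$ and $\partial_p\log F=0$ read
\[
K/D=2M(1+p)\qquad\text{and}\qquad K/D=1+2pM+p^2M .
\]
Hence $M=1/(2-p^2)$, so that
\begin{equation}\label{eq:ident}
1-p^2M=2(1-p^2)M\qquad\text{and}\qquad 1+pM=(1+p)(2-p)M .
\end{equation}
The first stationarity equation now gives $D=(1-p^2)(2-p)M$, or equivalently $\mu=2(1-p)M$. This is~\eqref{eq:theta}, so $p=\theta$, and substitution gives $F=\rho^*$.
\end{proof}

To compare $V$ with $V_0$, we take a Hider strategy that is optimal against the sweeps and spread it over an interval. The weights $(1-p_l)/p_l$ that we use are those of \citet{L20} for the game without a graph.

\begin{theorem}\label{thm:one}
For one target on any cycle, with any success probabilities, $V\le\rho^*V_0$.
\end{theorem}

\begin{proof}
The restricted game is a $2\times n$ game, so the Hider has an optimal strategy in it that uses at most two vertices. If a single vertex $i$ is optimal, then $V\le\max\{\pi_i,\bar\pi_i\}=V_0$. Otherwise some mixture of two vertices $i<j$ is optimal and gives the same payoff to both sweeps. Since $\pi_l-\bar\pi_l$ is strictly decreasing in $l$, we then have $\pi_i>\bar\pi_i$ and $\pi_j<\bar\pi_j$. Write
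\[
a=p_1\cdots p_{i-1},\quad p=p_i,\quad M=p_{i+1}\cdots p_{j-1},\quad q=p_j,\quad ab=p_{j+1}\cdots p_n ,
\]
and let $N=pM$ and $\mu=\log(1/M)$. By reflecting the cycle if necessary, we may assume that $b\le1$. The inequality $\pi_j<\bar\pi_j$ says that $b>N$.

Against the pair $(i,j)$, the sweeps have payoffs $a(p,Nq)$ and $a(bNq,bq)$. Equalizing them gives $a/V_0=\ell_0(1/b)$, where
\[
\ell_0(x)=\frac{(1/q-M)x+1/p-M}{1-pqM^2}.
\]

Now let the Hider choose among $i,\ldots,j$ with probabilities proportional to the following weights. Vertex $l\in I=\{i,\ldots,j-1\}$ has weight $(1-p_l)/p_l$, and vertex $j$ has weight
\[
y=\frac{(1-N)(1-bq)}{q(b-N)}>0 .
\]
The number $y$ is chosen so that
\begin{equation}\label{eq:balance}
1-N+yNq\;=\;bq(y+1-N)\;=\;\frac{b(1-N)(1-Nq)}{b-N}.
\end{equation}
Call this common value $W$. We claim that, for every search, the weighted sum of the payoffs is at most $aW$.

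If the search reaches $j$ clockwise, the sum is at most that of $\sigma^C$, which telescopes to $a(1-N+yNq)=aW$. Suppose it reaches $j$ anticlockwise, and let $t\in[N,1]$ be the product of the $p_l$ over the vertices of $I$ searched before $j$. Those vertices are reached clockwise, and by telescoping they contribute at most $a(1-t)$. Vertex $j$ contributes at most $abq\,yt$, and the rest of $I$ contributes at most $abq(t-N)$. The total of these three bounds is affine in $t$. By~\eqref{eq:balance} it equals $aW$ at $t=1$, and it is at most $aW$ at $t=N$ because $b\le1$. This proves the claim.

Since $(1-p_l)/p_l\ge\log(1/p_l)$, the total weight of $I$ is at least $Z=1/p-1+\mu$. Hence $a/V\ge(Z+y)/W=\ell_1(1/b)$, where
\[
\ell_1(x)=\frac1{1-Nq}\left(\frac{Z(1-Nx)}{1-N}+\frac xq-1\right).
\]

It remains to show that $\ell_0\le\rho^*\ell_1$ on $[1,1/N]$. Both functions are affine, so it is enough to check the endpoints. At $x=1/N$ both equal $1/(Nq)$. At $x=1$, with $S=1/p+1/q$,
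\[
\frac{\ell_0(1)}{\ell_1(1)}=\frac{1-pqM}{1-pqM^2}\cdot\frac{S-2M}{S-2+\mu}.
\]
The first factor is at most $1$, so we may suppose that the second exceeds $1$. Then $M<1$, and the second factor is a decreasing function of $S>2$. With $r=\sqrt{pq}$ we have $S\ge2/r>2$, and therefore
\[
\frac{\ell_0(1)}{\ell_1(1)}\le\frac{1-r^2M}{1-r^2M^2}\cdot\frac{1-rM}{1-r+r\mu/2}=F(r,M)\le\rho^* . \qedhere
\]
\end{proof}

The proof gives strategies for both players from the solution of a $2\times n$ game. The best mixture of the sweeps guarantees at least $V/\rho^*$, and the Hider strategy above concedes at most $\rho^*V$.

\subsection{The worst cycles}

For $p,M\in(0,1)$ and a positive integer $m$, put $\mu=\log(1/M)$ and consider the cycle with
\[
n=m+2,\qquad p_1=p_n=p,\qquad p_2=\cdots=p_{n-1}=e^{-\mu/m}.
\]
By choosing $1$ or $n$ equiprobably, the Hider ensures that
\begin{equation}\label{eq:V0}
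V_0\le p(1+pM)/2 .
\end{equation}

The Searcher can do better by interrupting a sweep, as in the search $(1,3,2)$ that \citet{LX22} use on $C_3$. Let $X$ be a random variable with values in $[0,\mu]$. She searches vertex $1$, then the next $\lfloor mX/\mu\rfloor$ vertices clockwise, then vertex $n$, and then the rest clockwise. Let $s_X$ be the equiprobable mixture of this search and its mirror image. Against vertex $1$ or $n$, its expected payoff is at least
\begin{equation}\label{eq:end}
\tfrac p2\left(1+p\,\mathbb E e^{-X}\right).
\end{equation}
Against vertex $l+1$, where $1\le l\le m$ and $x=l\mu/m$, its expected payoff is
\begin{equation}\label{eq:mid}
\tfrac p2\bigl(\phi(x)+\phi(\mu-x+\mu/m)\bigr),\quad\text{where } \phi(x)=e^{-x}\bigl(p+(1-p)\Pr(X\ge x)\bigr).
\end{equation}

\begin{theorem}\label{thm:sharp}
The constant in Theorem~\ref{thm:one} is best possible. Indeed, $\rho(1,\eps)=\rho^*$ for all $\eps\ge\log(1/\theta)=0.587\ldots$
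\end{theorem}

\begin{proof}
Take $p=\theta$ and $M=1/(2-\theta^2)$. Since $M>\theta$, the spread is less than $\log(1/\theta)$. Let $c=1/(2-\theta)$. From $0.555<\theta<0.556$ we get $0.525<\mu<0.526$ and $0.692<c<0.693$. Define
\[
g(x)=ce^x\left(1+\tfrac32\left(\tfrac\mu2-x\right)\right),\qquad0\le x\le\mu .
\]
Then $g'(x)\le ce^x(3\mu/4-1/2)<0$, and also $g(0)<0.97$ and $g(\mu)>0.70$. So $g$ is decreasing with values in $(\theta,1)$, and there is a random variable $X\in[0,\mu]$ with
\[
\Pr(X\ge x)=\frac{g(x)-\theta}{1-\theta}\qquad(0<x\le\mu).
\]
For this choice, $\phi(x)=c(1+\frac32(\mu/2-x))$, so~\eqref{eq:mid} equals $\theta c(1-3\mu/(4m))$. Using $\mu=2(1-\theta)M$ and $1-M=(1-\theta^2)M$, we also find that
\[
1-\mathbb Ee^{-X}=\int_0^\mu e^{-x}\Pr(X\ge x)\,dx=\frac{c\mu-\theta(1-M)}{1-\theta}=M(2c-\theta-\theta^2)=1-c .
\]
Thus~\eqref{eq:end} equals $\theta(1+\theta c)/2=\theta c$. By~\eqref{eq:V0} and~\eqref{eq:ident},
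\[
\frac V{V_0}\ge\frac{2c}{1+\theta M}\left(1-\frac{3\mu}{4m}\right)=\rho^*\left(1-\frac{3\mu}{4m}\right),
\]
and we let $m\to\infty$.
\end{proof}

The same cycles show that the bound $e^{\eps/2}$ of Theorem~\ref{thm:LX} cannot be improved to first order when the spread is small.

\begin{proposition}\label{prop:small}
As $\eps\to0$, we have $\log\rho(1,\eps)=\eps/2-O(\eps^{4/3})$.
\end{proposition}

\begin{proof}
Only the lower bound needs proof. Let $0<\eps<1$, $p=e^{-\eps}$ and $\mu=\eps^{2/3}$. For large $m$ the spread is at most $\eps$. Let $X=0$ with probability $\delta=(e^\eps-1)/(e^\mu-1)=O(\eps^{1/3})$, and $X=\mu$ otherwise.

Then $\mathbb Ee^{-X}=M/p$, so~\eqref{eq:end} equals $p(1+M)/2\ge p\sqrt M$. Also $\phi(x)\ge(1-\delta\eps)e^{-x}$, so by convexity~\eqref{eq:mid} is at least $(1-\delta\eps)p\sqrt M\,e^{-\mu/(2m)}$. The right-hand side of~\eqref{eq:V0} is $p\sqrt{pM}\cosh((\eps+\mu)/2)$. Letting $m\to\infty$ gives
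\[
\rho(1,\eps)\ge\frac{e^{\eps/2}(1-\delta\eps)}{\cosh((\eps+\mu)/2)}=e^{\eps/2}\bigl(1-O(\eps^{4/3})\bigr). \qedhere
\]
\end{proof}

\section{Multiple targets with unequal success probabilities}\label{sec:many}

A counting strategy chooses in advance the index of the gap it will leave. In the examples below the Hider cannot avoid leaving a gap of large gain, but he can randomize its index. The position of the target next to that gap warns the Searcher that it is coming. The difficulty is that the Hider can also plant false warnings, and she does not know how many there will be.

\subsection{A rule for turning}

Suppose that items, each good or bad, are offered one at a time, and that at most one may be accepted. The type of an item is revealed only after it has been declined, and the number of items is unknown. Let $d$ be one plus the number of bad items declined so far, minus the number of good items declined so far. The rule of \citet{BF68} accepts the next item with probability $1/(d+1)^2$. The following lemma is a form of their argument, which we include for completeness.

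\begin{lemma}\label{lem:BM}
If a finite sequence has more good items than bad, the rule accepts a good item with probability at least $1/4$.
\end{lemma}

\begin{proof}
Along the sequence, $d$ starts at $1$, moves in steps of $\pm1$, and ends at a value of at most $0$. Truncate the sequence at the point where $d$ first reaches $0$. Let $f(d)=d/(2d+2)$. For $d\ge1$ and $x=1/(d+1)^2$, we have
\[
x+(1-x)f(d-1)=f(d)=(1-x)f(d+1).
\]
By backward induction from $f(0)=0$, the probability of accepting a good item of the truncated sequence, starting from any point of it, is $f(d)$. At the start this is $f(1)=1/4$.
\end{proof}

We use the lemma as follows. Certain targets will be called \emph{marked}, in a way that the Searcher can recognize when she finds them from either direction. A marked target may be \emph{clockwise good}, which will imply that the gap on its clockwise side has large gain. Likewise it may be \emph{anticlockwise good}. A Searcher who passes a marked target will know whether it was good for her direction by the time she reaches the next one.

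In the \emph{turning strategy}, she picks a direction by a fair coin and applies the rule to the marked targets that she meets. On accepting one, she completes the search from the other side of the root, so the gap beyond the accepted target is left unsearched. Suppose that
\begin{equation}\label{eq:majority}
\#\{\text{clockwise good}\}+\#\{\text{anticlockwise good}\}>\#\{\text{marked}\}.
\end{equation}
Then good targets are in the majority for at least one direction, so she accepts a good target with probability at least $1/8$.

Our first example shows that the bound $k+1$ of Lemma~\ref{lem:easy} has the right order.

\begin{proposition}\label{prop:blocks}
Let $m\ge2$, $n=3m$ and $k=2m-1$, and let the success probabilities consist of $m$ consecutive blocks $(m^{-2},m^{-1},m^{-2})$. Then
\[
\frac V{V_0}\ge\frac{k+1}{40}=\frac1{20\sqrt{p_{\min}}}.
\]
\end{proposition}

\begin{proof}
Let the Hider pick $t\in\{1,\ldots,m\}$ uniformly, and occupy the middle vertex of block $t$ and the two outer vertices of every other block. Gaps $2t-2$ and $2t-1$ have gain $m^2$, and all others have gain at most $m$. So each counting strategy has expected gain at most $2m$, and $V_0\le2m\pi_n$.

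Now fix any $H$. If some block has two adjacent empty vertices, then some gap has gain at least $m^3$, and the equiprobable mixture of the $2m$ counting strategies has expected gain at least $m^2/2$.

Otherwise, writing $1$ for a target, every block has one of the patterns $101$, $110$, $011$, $010$ or $111$. Since there are $2m-1$ targets, the pattern $010$ occurs exactly once more than $111$. Mark the targets at middle vertices, and call one good for a direction if the next vertex in that direction is empty. The patterns $010$, $110$, $011$ and $111$ are good for two, one, one and no directions, so~\eqref{eq:majority} holds. The turning strategy therefore has expected gain at least $m^2/8$.

Using these two strategies with probabilities $1/5$ and $4/5$ gives $V\ge m^2\pi_n/10$. Hence $V/V_0\ge m/20$.
\end{proof}

\subsection{Nearly equal success probabilities}

The spread in Proposition~\ref{prop:blocks} grows with $k$. We now obtain a linear loss with any fixed positive spread, by letting small differences accumulate along long gaps.

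\begin{theorem}\label{thm:lower}
For all $k\ge3$ and $\eps>0$,
\[
\rho(k,\eps)\ge\frac{\lfloor k/3\rfloor}8\cdot\frac\eps{\eps+4}.
\]
The same bound holds if, in the definition of $V_0$, the Searcher may mix all non-adaptive strategies as well as the counting strategies.
\end{theorem}

\begin{proof}
Let $m=\lfloor k/3\rfloor$, $R=2m+1$ and $n=(k+1)R-m$. Let $\eta\in(0,1)$ be small. We use white, grey and black vertices, with success probabilities $\eta$, $\eta e^{-\eps/2}$ and $\eta e^{-\eps}$. The vertices $1,\ldots,n$ are colored in the pattern
\[
\mathsf w^R\,\bigl(\mathsf b^m\,\mathsf g^R\,\mathsf b^m\,\mathsf w^R\bigr)^m\,\mathsf w^{(k-3m)R},
\]
where exponents denote repetition. The center of the $t$th grey run is
\[
o_t=(3t-1)R+1-t\qquad(t=1,\ldots,m).
\]
Each of the intervals $(o_t-R,o_t)$ and $(o_t,o_t+R)$ consists of $m$ black and $m$ grey vertices, so it has gain $G^*=\eta^{-2m}e^{3m\eps/2}$. Shifting such an interval towards $o_t$ replaces black vertices by grey ones, and shifting it away replaces grey vertices by white ones. Hence, for integers $s$ with $|s|<m$,
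\begin{equation}\label{eq:tent}
G(o_t-R+s,\,o_t+s)=G(o_t+s,\,o_t+R+s)=G^*e^{-\eps|s|/2}.
\end{equation}

\medskip\noindent\textbf{The Hider's strategy.}
For $r=1,\ldots,m$, let $H_r$ be given by $v_j=jR+1-r$ for $j=1,\ldots,k$. The Hider chooses $r$ uniformly. Every gap of $H_r$ has at most $2m$ vertices, and $v_{3t-1}=o_t+t-r$. By~\eqref{eq:tent}, for $t=1,\ldots,m$ the strategies $\sigma_{3t-2}$ and $\sigma_{3t-1}$ have expected gain at most
\begin{equation}\label{eq:count}
\frac{G^*}m\sum_{s\in\mathbb Z}e^{-\eps|s|/2}\le\frac{G^*}m\left(1+\frac4\eps\right).
\end{equation}
Gap $0$ and the gaps with index greater than $3m$ are entirely white. Gap $3t$ lies within the white interval $(o_t+R,o_t+2R)$ shifted by $t-r$, so it has fewer than $m$ non-white vertices. All these gaps have gain at most $G^*e^{-\eps m/2}\le2G^*/(\eps m)$. So the right-hand side of~\eqref{eq:count} bounds the expected gain of every counting strategy. We have also seen that no gap of any $H_r$ has gain greater than $G^*$.

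A non-adaptive search leaves $2m$ vertices unsearched against $H_r$ only if its last $2m$ vertices form a gap $(u,u+R)$ of $H_r$. In that case $u\equiv1-r\pmod R$, so this happens for at most one $r$. For every other $r$, the gain is at most $\eta e^{m\eps/2}G^*$. Hence, for small $\eta$, the right-hand side of~\eqref{eq:count} bounds the expected gain of non-adaptive searches too.

\medskip\noindent\textbf{The Searcher's strategy.}
Fix $H$, and suppose first that every gap has at most $2m$ vertices. Then the integers $r_j=jR+1-v_j$ satisfy
\[
1=r_0\le r_1\le\cdots\le r_{k+1}=m .
\]
For $t=1,\ldots,m$, mark target $3t-1$ if it is at $o_t$, that is, if $r_{3t-1}=t$. In that case we also say that $t$ is marked. The Searcher knows the index of each target that she finds from either direction, so she recognizes marked targets. Call a marked $t$ clockwise good if $r_{3t}=t$, and anticlockwise good if $r_{3t-2}=t$. The gap beyond a good target is $(o_t,o_t+R)$ or $(o_t-R,o_t)$, and has gain $G^*$.

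To verify~\eqref{eq:majority}, we use the following observation.
\begin{quote}
If $t\le m$ and $r_{3t-2}\ge t$, then some $t'\ge t$ is marked, and the least such $t'$ is anticlockwise good.
\end{quote}
Indeed, if $t$ is marked, then $t\le r_{3t-2}\le r_{3t-1}=t$. If it is not, then $r_{3t-1}\ge t+1$. In that case $t<m$ and $r_{3t+1}\ge t+1$, and we repeat the argument with $t+1$.

Taking $t=1$ shows that there is a marked index, and that the first one is anticlockwise good. If a marked $t$ is not clockwise good, then $r_{3t}\ge t+1$, so $t<m$ and the observation applies to $t+1$. Thus there is a next marked index, and it is anticlockwise good. The anticlockwise good indices therefore outnumber the marked indices that are not clockwise good, which is~\eqref{eq:majority}. So the turning strategy has expected gain at least $G^*/8$.

Let the Searcher use the turning strategy with probability $1-\sqrt\eta$, and a uniformly chosen counting strategy otherwise. If some gap of $H$ has more than $2m$ vertices, her expected gain is at least $\sqrt\eta\,\eta^{-2m-1}/(k+1)$, which exceeds $G^*$ for small $\eta$. Hence $V\ge(1-\sqrt\eta)\pi_nG^*/8$. Comparing this with~\eqref{eq:count} and letting $\eta\to0$ proves both statements.
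\end{proof}

\subsection{A matching upper bound}

We now show that Theorem~\ref{thm:lower} has the right dependence on both $k$ and $\eps$. For the next two lemmas, assume that the spread is at most $\eps>0$ and that $p_i\le1/2$ for all $i$. Extend the definition of $G$ to all $0\le u<v$ by setting $p_i=p_n$ for $i>n$. Since $G(u+1,v+1)/G(u,v)=p_{u+1}/p_v$, we have
\begin{equation}\label{eq:shift}
e^{-\eps c}\le\frac{G(u+c,v+c)}{G(u,v)}\le e^{\eps c}\qquad(c=0,1,2,\ldots).
\end{equation}

Fix a threshold $T\ge1$, and suppose that the Hider tries greedily to keep every gain at most $T$. That is, let $z_0=0$, and for $j=0,\ldots,k$ let $z_{j+1}$ be the largest $v>z_j$ with $G(z_j,v)\le T$. Define
\[
U=n+1-z_{k+1},\qquad q_j=\frac T{G(z_j,z_{j+1}+1)}\in(0,1),\qquad Q=\sum_{j=0}^kq_j .
\]
So $U$ is the number of vertices by which he falls short, and $T/q_j$ is the gain of gap $j$ if he lengthens it by one vertex. Finally, let $L=\lfloor1/(2\eps)\rfloor+1$. By~\eqref{eq:shift}, a shift by fewer than $L$ vertices changes a gain by a factor of at most $\sqrt e$.

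If the shortfall is small, the Hider can make it up by lengthening randomly chosen gaps. He chooses them from a product-form distribution, of the kind that \citet{L13,L20} uses to choose hiding places.

\begin{lemma}\label{lem:hider}
If $U<L$ and $U\le Q/2$, then $V\le2\sqrt e\,\pi_nT$.
\end{lemma}

\begin{proof}
If $U\le0$, the Hider occupies those of $z_1,\ldots,z_k$ that are at most $n$, and places any remaining targets arbitrarily. Every gap then has gain at most $T$.

So let $U\ge1$. For $A\subseteq\{0,\ldots,k\}$, let $q^A=\prod_{j\in A}q_j$, and let $E_u=\sum_{|A|=u}q^A$. Let $H_A$ be the binary word of length $n-U+|A|$ whose ones are at the positions
\[
z_j+|A\cap\{0,\ldots,j-1\}|\qquad(j=1,\ldots,k).
\]
Thus $H_A$ is the greedy placement with one extra zero in each gap of $A$. When $|A|=U$ it is a Hider strategy, and he chooses it with probability $q^A/E_U$. By~\eqref{eq:shift}, its gap $j$ has gain at most $\sqrt e\,T$ if $j\notin A$, and at most $\sqrt e\,T/q_j$ if $j\in A$.

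Fix a pure adaptive strategy $\sigma$. We regard it as a rule for reading a word from its two ends until $k$ ones have been seen. Let $\mathcal A$ be the family of sets $A$ of size $U$ for which $\sigma$ leaves at least one letter of $H_A$ unread, and the gap $J(A)$ containing the unread letters belongs to $A$. For $A\notin\mathcal A$, the gain is at most $\sqrt e\,T$.

We claim that the map $A\mapsto B=A\setminus\{J(A)\}$ is injective on $\mathcal A$. Deleting an unread zero from $H_A$ gives the word $H_B$. When $\sigma$ is run on this shorter word, it reads the same letters from the same ends and stops at the same time. So $J(A)$ is the number of ones that $\sigma$ reads from the left end of $H_B$. Hence $B$ determines $J(A)$, and therefore $A$.

It follows that the expected gain of $\sigma$ is at most
\[
\sqrt e\,T\Biggl(1+\frac1{E_U}\sum_{A\in\mathcal A}\frac{q^A}{q_{J(A)}}\Biggr)\le\sqrt e\,T\left(1+\frac{E_{U-1}}{E_U}\right).
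\]
Since each $q_j<1$ and $Q\ge2U$,
\[
UE_U=\sum_{|B|=U-1}q^B\sum_{j\notin B}q_j\ge(Q-U+1)E_{U-1}\ge UE_{U-1}.
\]
So the expected gain is at most $2\sqrt e\,T$.
\end{proof}

If the shortfall is large, the same numbers $q_j$ give a good mixture of counting strategies.

\begin{lemma}\label{lem:searcher}
If $U\ge1$, then choosing $\sigma_j$ with probability $q_j/Q$ guarantees a payoff of at least
\[
\frac{\pi_nT\min\{U,L\}}{\sqrt e\,Q}.
\]
\end{lemma}

\begin{proof}
Fix $H$ and let $c_j=v_j-z_j$, so that $c_0=0$ and $c_{k+1}=U$. The integers
\[
b_j=\min\bigl\{U,\,L,\,\max\{c_0,\ldots,c_j\}\bigr\}
\]
are non-decreasing, with $b_0=0$ and $b_{k+1}=\min\{U,L\}$. Suppose that $d=b_{j+1}-b_j\ge1$. Then $c_j\le b_j<L$ and $c_{j+1}\ge b_j+d$. Using $p_i\le1/2$ and then~\eqref{eq:shift}, we get
\begin{align*}
G(v_j,v_{j+1})&\ge G(z_j+b_j,\;z_{j+1}+b_j+d)\\
&\ge2^{d-1}G(z_j+b_j,\;z_{j+1}+1+b_j)\;\ge\;\frac{dT}{\sqrt e\,q_j}.
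\end{align*}
Hence $q_jG(v_j,v_{j+1})\ge(b_{j+1}-b_j)T/\sqrt e$ for every $j$. Summing over $j$ and multiplying by $\pi_n/Q$ gives the result.
\end{proof}

We can now drop the assumption that $p_i\le1/2$ and combine the bounds.

\begin{theorem}\label{thm:main}
For all $k\ge1$ and $\eps>0$,
\[
\max\left\{1,\ \frac{\lfloor k/3\rfloor}8\cdot\frac\eps{\eps+4}\right\}\le\rho(k,\eps)\le\min\bigl\{k+1,\ 4e\max\{1,\eps(k+1)\}\bigr\}.
\]
In particular, $\rho(k,\eps)=\Theta(1+k\min\{\eps,1\})$, with absolute implied constants.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower} and $V\ge V_0$. The upper bound $k+1$ is in Lemma~\ref{lem:easy}, and it implies the other upper bound when $\eps\ge1$. So let $\eps<1$. If some $p_i>1/2$, then $p_{\min}>1/(2e)$, and Lemma~\ref{lem:easy} gives $V/V_0\le2e$. If $V\le2\sqrt e\,\pi_n$, then $V/V_0\le2\sqrt e$, because $V_0\ge\pi_n$.

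In the remaining case, take any $T$ with $1\le T<V/(2\sqrt e\,\pi_n)$. By Lemma~\ref{lem:hider}, either $U\ge L$ or $U>Q/2$. In both cases $U\ge1$. Since $L>1/(2\eps)$ and $Q<k+1$,
\[
\frac{\min\{U,L\}}Q\ge\min\left\{\frac12,\frac LQ\right\}\ge\frac1{2\max\{1,\eps(k+1)\}}.
\]
We apply Lemma~\ref{lem:searcher} and let $T$ increase to $V/(2\sqrt e\,\pi_n)$. This gives $V_0\ge V/(4e\max\{1,\eps(k+1)\})$.
\end{proof}

\section{Conclusion}\label{sec:conc}

The strategies that solve the adaptive game on a cycle with equal success probabilities remain within $4.23\%$ of optimal for one target, whatever the probabilities. With $k$ targets, their worst-case loss is bounded only while the spread is $O(1/k)$.

We have not determined the best constants in Theorem~\ref{thm:main}. Nor have we determined the worst loss in terms of $p_{\min}$ alone, which by Lemma~\ref{lem:easy} and Proposition~\ref{prop:blocks} lies between the orders $p_{\min}^{-1/2}$ and $p_{\min}^{-1}$. Finally, the Searcher in our examples with many targets still changes direction at most once. It would be interesting to know whether mixtures of such searches are within a constant factor of optimal on every cycle, for every number of targets.

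\begin{thebibliography}{99}

\bibitem[Alpern and Gal(2003)]{AG03}
Alpern S, Gal S (2003) \emph{The Theory of Search Games and Rendezvous}. Kluwer, Boston.

\bibitem[Alpern and Lidbetter(2013)]{AL13}
Alpern S, Lidbetter T (2013) Mining coal or finding terrorists: the expanding search paradigm. \emph{Oper. Res.} 61(2):265--279.

\bibitem[Averbakh and Pereira(2012)]{AP12}
Averbakh I, Pereira J (2012) The flowtime network construction problem. \emph{IIE Trans.} 44(8):681--694.

\bibitem[Blackwell and Ferguson(1968)]{BF68}
Blackwell D, Ferguson TS (1968) The Big Match. \emph{Ann. Math. Statist.} 39(1):159--163.

\bibitem[Brethouwer and Fokkink(2023)]{BF23}
Brethouwer J-T, Fokkink R (2023) Search and rescue on a poset. arXiv:2312.06622.

\bibitem[Hellerstein and Lidbetter(2023)]{HL23}
Hellerstein L, Lidbetter T (2023) A game theoretic approach to a problem in polymatroid maximization. \emph{Eur. J. Oper. Res.} 305(2):979--988.

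\bibitem[Lidbetter(2013)]{L13}
Lidbetter T (2013) Search games with multiple hidden objects. \emph{SIAM J. Control Optim.} 51(4):3056--3074.

\bibitem[Lidbetter(2017)]{L17}
Lidbetter T (2017) On the approximation ratio of the random Chinese postman tour for network search. \emph{Eur. J. Oper. Res.} 263(3):782--788.

\bibitem[Lidbetter(2020)]{L20}
Lidbetter T (2020) Search and rescue in the face of uncertain threats. \emph{Eur. J. Oper. Res.} 285(3):1153--1160.

\bibitem[Lidbetter and Xie(2022)]{LX22}
Lidbetter T, Xie Y (2022) The search and rescue game on a cycle. arXiv:2208.00482.

\bibitem[Yao et al.(2026)]{YLB26}
Yao M, Lidbetter T, Baykal-G\"ursoy M (2026) Quiz show games: searching with bimodal hiding. arXiv:2607.12867.

\end{thebibliography}

\end{document}
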